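\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pen}{\operatorname{Pen}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bof}{\mathbf{f}}
\newcommand{\hbG}{\widehat{\mathbf{G}}}
\newcommand{\bUp}{\boldsymbol{\Upsilon}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
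\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}

\title{\Large\bf A short proof of the oracle inequality for clustering\\
in statistical ill-posed linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many similar functions have to be recovered from noisy images
$X_m=Af_m+\delta\epsilon_m$, it is natural to cluster the images before inverting the
operator $A$. Rajapakshage and Pensky expressed this procedure as a penalized optimization
problem and established an oracle inequality for its solution. We give a self-contained
proof of their inequality that takes about a page, applies to the same estimator and yields
smaller constants. The main step is to add one direction to each candidate model, namely
the oracle restricted to the rows which that model keeps. We also rederive the minimax
rates. Their lower bounds come from a single cube of sign matrices, with no packing
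argument.
\end{abstract}

\section{Introduction}

This paper is concerned with the recovery of functions $f_1,\ldots,f_M$ from observations
\begin{equation}\label{model}
X_m=Af_m+\delta\,\epsilon_m,\qquad m=1,\ldots,M.
\end{equation}
Here $A$ is a known bounded linear operator between Hilbert spaces, with no bounded
inverse, the $\epsilon_m$ are independent Gaussian white noises, and $0<\delta<1$. If the
functions fall into a few groups of similar members, averaging within groups reduces the
noise. The groups and their number, however, have to be learned from the data.

Rajapakshage and Pensky \cite{RP} select the number of groups $K$, the grouping and a set
$J$ of basis coefficients by minimizing one penalized criterion. Their main result,
Theorem~1 of \cite{RP}, is an oracle inequality for this estimator. From it they derive
convergence rates, which they match with minimax lower bounds.

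The general method for such inequalities is that of Birg\'e and Massart \cite{BM}, and
Klopp {\it et al.} \cite{KLTZ} treat clustered matrices observed at a common noise level.
Correlated noise is studied by Gendre \cite{Gendre} and Caron {\it et al.} \cite{CDM}. The
penalty in Theorem~2.1 of \cite{CDM} multiplies the complexity of each model by the largest
eigenvalue of the entire noise covariance, which is too costly in an ill-posed problem.
Penalties that follow the variances of the selected coefficients appear in Cavalier and
Rei\ss\ \cite{CR}, for subsets of independent coordinates, and in Abramovich {\it et al.}
\cite{ADP}, with a logarithmic factor on the variance term. These results do not contain
the inequality of \cite{RP}, and we know of no proof of it other than the original one.

The difficulty is the following. The difference between the estimator and the oracle lies
in the sum of the selected model and the oracle model. If one projects the noise on this
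sum and takes a union bound, the complexity of the selected model gets multiplied by the
noise level of the oracle model. Neither of the two penalties pays for this product. In
\cite{RP}, the problem is vectorized, the stochastic term is split twice, and the rows are
divided into three groups. Three Gaussian quadratic forms, one of which involves the joint
span of two clustering matrices, are then bounded by an inequality quoted from
\cite{Gendre}.

We replace these steps by one observation. Enlarge each model by a single matrix, the
oracle with the rows outside that model set to zero. This does not raise the noise level
of the model. On the selected rows, the difference between the estimator and the oracle
belongs to the enlarged selected model, and on the other rows it belongs to the oracle
model. Thus each penalty pays for its own part, and one elementary tail bound suffices.
Enlarging the models by a line is a known device for white noise (see Giraud
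\cite[Chapter~2]{Giraud}, where the line is spanned by the signal), and separating the
selected rows from the others is already done in \cite{RP}. What we add is the choice of a
line that depends on the rows of the model.

The lower bounds can be shortened as well. The clustering term is obtained in \cite{RP},
as in \cite{KLTZ}, from well separated cluster centers and a large family of clusterings.
We use instead the fact that every sign matrix with $\lfloor\log_2K\rfloor$ rows has at
most $K$ distinct columns. The method of Assouad \cite{Assouad} then applies entry by
entry.

Section~\ref{sec:setup} describes the model and the estimator, and Section~\ref{sec:error}
states the results. Section~\ref{sec:concl} offers concluding comments. The proofs are in
Section~\ref{sec:proofs}.

\section{Assumptions and estimation}\label{sec:setup}

The setting of this section is that of \cite{RP}.

\subsection{Notations}

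We write $[m]=\{1,\ldots,m\}$. Matrices carry the inner product
$\langle\bB_1,\bB_2\rangle=\Tr(\bB_1^T\bB_2)$ and the associated norm $\|\cdot\|_F$. The
set $\calM(M,K)$ consists of the matrices $\bZ\in\{0,1\}^{M\times K}$ whose columns are the
indicators of a partition of $[M]$ into $K$ nonempty clusters, and
$\bPi_{\bZ,K}=\bZ(\bZ^T\bZ)^{-1}\bZ^T$. For $J\subseteq[n]$, the diagonal $n\times n$ matrix
$\bW_J$ has ones at the positions in $J$ and zeros elsewhere. The symbols $\lesssim$,
$\gtrsim$ and $\asymp$ hide constants that do not depend on $\delta$, $M$, the number of
clusters or the unknown functions.

\subsection{Reduction to the matrix model}

The operator is assumed to have a wavelet-vaguelette decomposition \cite{Donoho}. We only
need an orthonormal basis $\{\phi_j\}$, functions $\psi_j$ and positive numbers
$\nu_j,c_\psi,C_\psi$ such that
\[
A^*\psi_j=\nu_j^{-1}\phi_j,\qquad
c_\psi^2\sum_ja_j^2\le\Big\|\sum_ja_j\psi_j\Big\|^2\le C_\psi^2\sum_ja_j^2
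\quad\mbox{for all }(a_j).
\]
Let $n=\lfloor\delta^{-2}\rfloor$, and form the $n\times M$ matrices with entries
$\bY_{j,m}=\langle X_m,\psi_j\rangle$ and $(\bG_*)_{j,m}=\langle f_m,\phi_j\rangle$. With
$\bUp=\operatorname{diag}(\nu_1,\ldots,\nu_n)$, equation \eqref{model} gives
\begin{equation}\label{matrix}
\bUp\bY=\bG_*+\bXi,\qquad\bXi=\delta\bUp\bE.
\end{equation}
The columns of $\bE$ are independent centered Gaussian vectors. Their covariance is the
Gram matrix of $\psi_1,\ldots,\psi_n$, whose eigenvalues lie in $[c_\psi^2,C_\psi^2]$.
Consequently, for every fixed $\bB\in\RR^{n\times M}$,
\begin{equation}\label{var}
\operatorname{Var}\langle\bXi,\bB\rangle\le C_\psi^2\delta^2\,\|\bUp\bB\|_F^2.
\end{equation}

\subsection{Assumptions}\label{sec:assump}

The conditions in this subsection serve to derive the convergence rates. Fix $r\ge1/2$ and
$\calA>0$, and let
\[
\calS(r,\calA)=\Big\{h:\ \sum_{j\ge1}j^{2r}\langle h,\phi_j\rangle^2\le\calA^2\Big\}.
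\]
For $K_*\in[M]$, let $\calF(M,K_*)$ be the class of vector functions
$\bof=(f_1,\ldots,f_M)^T$ of the form $\bZ_*(h_1,\ldots,h_{K_*})^T$, where
$\bZ_*\in\calM(M,K_*)$ and $h_k\in\calS(r,\calA)$. Since the $h_k$ may coincide, this means
that the components of $\bof$ lie in $\calS(r,\calA)$ and at most $K_*$ of them are
distinct.

The sequence $\nu_j$ is nondecreasing and satisfies
\begin{equation}\label{nu}
\aleph_1j^\gamma\exp(\alpha j^\beta)\le\nu_j\le\aleph_2j^\gamma\exp(\alpha j^\beta)
\end{equation}
with $\aleph_1,\aleph_2>0$. Either $\alpha=\beta=0$ and $\gamma>0$ (the {\it moderately
ill-posed} case), or $\alpha,\beta>0$ and $\gamma\ge0$ (the {\it severely ill-posed} case).
Finally, we work in the asymptotic regime adopted from Section~3.2 of \cite{RP} onward:
$\delta$ is sufficiently small and
\begin{equation}\label{regime}
\ln M\asymp\ell,\qquad\mbox{where }\ell=\ln(\delta^{-1}).
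\end{equation}

\subsection{Clustering and estimation}

A {\it model} is a triple $s=(\bZ,J,K)$ with $K\in[M]$, $\bZ\in\calM(M,K)$ and
$\emptyset\ne J\subseteq[n]$. The estimator $\hbG$ and the selected model
$\hat s=(\hat\bZ,\hat J,\hat K)$ minimize
\begin{equation}\label{opt}
\|\bG\|_F^2-2\Tr(\bY^T\bUp\bG\bPi_{\bZ,K})+\Pen(s)
\qquad\mbox{subject to}\quad\bG=\bW_J\bG.
\end{equation}
The penalty of \cite{RP} can be written as
\begin{equation}\label{pen}
\Pen(s)=52\,t_s+78\,v_sx_s,\qquad
t_s=C_\psi^2\delta^2K\sum_{j\in J}\nu_j^2,\qquad
v_s=C_\psi^2\delta^2\max_{j\in J}\nu_j^2.
\end{equation}
There are two versions of the procedure, both with a parameter $\tau>0$. The {\it general}
procedure searches over all models and uses
\begin{equation}\label{xgen}
x_s=M\ln K+|J|\ln(ne/|J|)+\ln(Mn\delta^{-\tau}).
\end{equation}
The {\it ordered} procedure, defined for nondecreasing $\nu_j$, admits only the sets
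$J=[L]$ with $L\in[n]$ and uses
\begin{equation}\label{xord}
x_s=M\ln K+\ln(Mn\delta^{-\tau}).
\end{equation}
These choices give exactly the penalties (2.22) and (2.23) of \cite{RP}. In both cases,
$\hat f_m=\sum_{j\le n}\hbG_{j,m}\phi_j$.

Problem \eqref{opt} is a penalized least squares problem. Indeed, the map
$\bB\mapsto\bW_J\bB\bPi_{\bZ,K}$ is the orthogonal projection on the space
\[
\calG_s=\{\bG:\ \mbox{rows in $J$ are constant on each cluster, and the other rows vanish}\}.
\]
For $\bG=\bW_J\bG$, the trace in \eqref{opt} equals
$\langle\bG,\bW_J\bUp\bY\bPi_{\bZ,K}\rangle$, so the best $\bG$ for a given $s$ is the
projection of $\bUp\bY$ on $\calG_s$. On $\calG_s$, the first two terms of \eqref{opt}
equal $\|\bUp\bY-\bG\|_F^2-\|\bUp\bY\|_F^2$. Hence $\hbG\in\calG_{\hat s}$ and, for every
admissible $s$ and every $\bU\in\calG_s$,
\begin{equation}\label{ls}
\|\bUp\bY-\hbG\|_F^2+\Pen(\hat s)\le\|\bUp\bY-\bU\|_F^2+\Pen(s).
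\end{equation}

\section{Estimation error}\label{sec:error}

\subsection{The oracle inequality}

The main statement places no restriction on $\bG_*$ or on the relation between $M$ and
$\delta$.

\begin{theorem}\label{th:oracle}
For each of the two procedures, there is an event of probability at least $1-\delta^\tau$
on which every solution of \eqref{opt} satisfies
\begin{equation}\label{oracle}
\|\hbG-\bG_*\|_F^2\le\min_{s=(\bZ,J,K)}
\Big\{\frac{15}{11}\,\|\bW_J\bG_*\bPi_{\bZ,K}-\bG_*\|_F^2+\frac{26}{11}\,\Pen(s)\Big\}.
\end{equation}
The minimum is taken over the models admitted by the procedure.
\end{theorem}

Theorem~1 of \cite{RP} asserts these two bounds with the larger constants $3$ and $4$, on a
common event of probability at least $1-2\delta^\tau$. It follows by intersecting our two
events.

\subsection{The upper bounds for the estimation error}

The loss is $R(\bof,\hat\bof)=M^{-1}\sum_m\|\hat f_m-f_m\|^2$. The rate found in \cite{RP}
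is
\begin{equation}\label{rate0}
R(M,K_*,\delta)=(\delta^2\ln K_*)^{\frac{2r}{2r+2\gamma}}
+\Big(\frac{\delta^2K_*}{M}\Big)^{\frac{2r}{2r+2\gamma+1}}
\end{equation}
in the moderately ill-posed case, and
\begin{equation}\label{rate1}
R(M,K_*,\delta)=\Big[\ln\frac{1}{\delta^2\ln K_*}\Big]^{-\frac{2r}{\beta}}
+\Big[\ln\frac{M}{\delta^2K_*}\Big]^{-\frac{2r}{\beta}}\asymp\ell^{-\frac{2r}{\beta}}
\end{equation}
in the severely ill-posed case. The first summands are read as zero when $K_*=1$. The last
relation in \eqref{rate1} follows from $1\le K_*\le M$ and \eqref{regime}.

\begin{theorem}\label{th:upper}
Under the assumptions of Section~\ref{sec:assump}, for every $\bof\in\calF(M,K_*)$, the
ordered procedure satisfies
\[
R(\bof,\hat\bof)\lesssim R(M,K_*,\delta)+n^{-2r}
\]
with probability at least $1-\delta^\tau$. The term $n^{-2r}$ can be dropped, except when
$\alpha=0$, $K_*=1$ and $M>n^{2r+2\gamma}$ all hold.
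\end{theorem}

\begin{remark}{\bf (Comparison with Theorem 2 of \cite{RP}).}
That statement refers to the general penalty, while its proof uses the ordered one; we
follow the proof. It also omits the term $n^{-2r}$, which is needed in the exceptional
case. Indeed, if $\alpha=0$, $K_*=1$ and $M/n^{2r+2\gamma}\to\infty$, then
$R(M,1,\delta)=o(n^{-2r})$. Yet for $f_1=\cdots=f_M=\calA(n+1)^{-r}\phi_{n+1}$, the loss of
$\hat\bof$ is at least $\calA^2(n+1)^{-2r}$.
\end{remark}

\subsection{The minimax lower bounds for the risk}

The next statement is Theorem~3 of \cite{RP}. There the rate is written as the maximum of
the two summands, which changes it by a factor of at most two.

\begin{theorem}\label{th:lower}
Under the assumptions of Section~\ref{sec:assump}, there is a constant $c>0$, independent
of $\delta$, $M$ and $K_*$, such that every estimator $\tilde\bof$ based on $\bY$ satisfies
\[
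\sup_{\bof\in\calF(M,K_*)}
\PP_{\bof}\big\{R(\bof,\tilde\bof)\ge c\,R(M,K_*,\delta)\big\}\ge0.1.
\]
\end{theorem}

\section{Conclusions}\label{sec:concl}

The oracle inequality of \cite{RP} rests on two features of the problem: the noise level is
attached to the rows, and each model is closed under setting rows to zero. The relative
position of two clusterings plays no role, and only the number $K^M$ that bounds their
count is needed. The resulting price of clustering is unavoidable because $K$ clusters
leave room for $\lfloor\log_2K\rfloor$ free signs in every column.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the oracle inequality}

\noindent{\bf Proof of Theorem~\ref{th:oracle}.}
The argument is the same for both procedures. Let $s_0$ attain the minimum in
\eqref{oracle}, and let the oracle $\bU$ be the projection of $\bG_*$ on $\calG_{s_0}$. For
every admissible $s=(\bZ,J,K)$, define the nonrandom space
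\[
\calG_s^+=\calG_s+\RR\,\bW_J\bU,
\]
and let $\chi_s$ be the norm of the orthogonal projection of $\bXi$ on $\calG_s^+$.

\medskip
\noindent{\bf The penalty dominates the noise.}
Diagonalizing the covariance of this projection, write $\chi_s^2=\sum_i\lambda_i\zeta_i^2$
with independent standard normal $\zeta_i$. All matrices in $\calG_s^+$ vanish outside the
rows in $J$. By \eqref{var}, the variance of $\bXi$ in any unit direction of $\calG_s^+$ is
therefore at most $v_s$, and so $\lambda_i\le v_s$. The space $\calG_s$ has an orthonormal
basis made of $K$ matrices supported on row $j$, for each $j\in J$. At most one more matrix
completes it to an orthonormal basis of $\calG_s^+$. Hence, by \eqref{var} again,
\[
\sum_i\lambda_i=\EE\chi_s^2\le t_s+v_s\le2t_s.
\]
We now make the usual Chernoff computation (cf.\ \cite{LM}). Since $(1-y)^{-1/2}\le e^y$
for $0\le y\le1/2$,
\[
\EE\exp\Big(\frac{\chi_s^2}{4v_s}\Big)
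=\prod_i\Big(1-\frac{\lambda_i}{2v_s}\Big)^{-1/2}\le e^{t_s/v_s},
\qquad\mbox{so that}\qquad
\PP\{\chi_s^2>4t_s+4v_sx_s\}\le e^{-x_s}.
\]
For each of the $Mn$ values of the pair $(K,|J|)$, there are at most $K^M$ matrices $\bZ$
and at most $(ne/|J|)^{|J|}$ sets $J$, with only one set in the ordered case. Thus
\eqref{xgen} and \eqref{xord} both give $\sum_se^{-x_s}\le\delta^\tau$. By the union bound
and \eqref{pen}, with probability at least $1-\delta^\tau$,
\begin{equation}\label{event}
13\,\chi_s^2\le\Pen(s)\qquad\mbox{for all admissible }s.
\end{equation}

\medskip
\noindent{\bf Comparison with the oracle.}
Suppose that \eqref{event} holds. Substituting \eqref{matrix} into \eqref{ls} with $s=s_0$
gives
\begin{equation}\label{basic}
\|\hbG-\bG_*\|_F^2\le\|\bU-\bG_*\|_F^2+2\langle\bXi,\hbG-\bU\rangle+\Pen(s_0)-\Pen(\hat s).
\end{equation}
Write $\hbG-\bU=\bD_1+\bD_2$, where
\[
\bD_1=\hbG-\bW_{\hat J}\bU\in\calG_{\hat s}^+,\qquad
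\bD_2=\bW_{\hat J}\bU-\bU\in\calG_{s_0}\subseteq\calG_{s_0}^+.
\]
The first membership holds by construction. The second holds because $\bD_2$ is $-\bU$ with
some rows set to zero. The two matrices occupy disjoint sets of rows, so they are
orthogonal. Using $2ab\le13a^2+b^2/13$ and \eqref{event}, we obtain
\[
2\langle\bXi,\hbG-\bU\rangle
\le2\chi_{\hat s}\|\bD_1\|_F+2\chi_{s_0}\|\bD_2\|_F
\le\Pen(\hat s)+\Pen(s_0)+\frac1{13}\|\hbG-\bU\|_F^2.
\]
Insert this into \eqref{basic}, where $\Pen(\hat s)$ cancels, and use
$\|\hbG-\bU\|_F^2\le2\|\hbG-\bG_*\|_F^2+2\|\bU-\bG_*\|_F^2$. The result is
\[
\frac{11}{13}\|\hbG-\bG_*\|_F^2\le\frac{15}{13}\|\bU-\bG_*\|_F^2+2\Pen(s_0),
\]
which is \eqref{oracle}. \qed

\begin{remark}{\bf (Other penalties).}
Let $\kappa>2$ and $\Pen(s)\ge4\kappa(t_s+v_sx_s)$. With $\kappa$ in place of $13$, the same
proof gives the constants $(\kappa+2)/(\kappa-2)$ and $2\kappa/(\kappa-2)$. In particular,
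the constants $3$ and $4$ of \cite{RP} hold already for the penalty $16(t_s+v_sx_s)$. One
may also admit $J=\emptyset$ with zero penalty, since then $\chi_s=0$.
\end{remark}

\subsection{Proof of the upper bounds for the error}

\noindent{\bf Proof of Theorem~\ref{th:upper}.}
As in \cite{RP}, we evaluate \eqref{oracle} at $s=(\bZ_*,[L],K_*)$ and choose $L\in[n]$. We
have $\bG_*\bPi_{\bZ_*,K_*}=\bG_*$ and
$\sum_{j>L}\langle f_m,\phi_j\rangle^2\le\calA^2L^{-2r}$. This controls both the bias in
\eqref{oracle} and the coefficients beyond $n$. Therefore, on the event of
Theorem~\ref{th:oracle},
\begin{equation}\label{tradeoff}
R(\bof,\hat\bof)\lesssim L^{-2r}+\delta^2\nu_L^2\Big(\ln K_*+\frac{K_*L+\ell}{M}\Big).
\end{equation}

\noindent{\bf Case 1:} $\alpha=\beta=0$.
Let $\rho=R(M,K_*,\delta)+n^{-2r}$ and $L=\lfloor\rho^{-1/(2r)}\rfloor$. By \eqref{regime},
$\rho$ is at most a fixed positive power of $\delta$. So, for small $\delta$, we have
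$\ell\le L\le n$ and $L^{-2r}\asymp\rho$. Each summand of \eqref{rate0} is at most
$\rho\le L^{-2r}$, that is,
\[
\delta^2\ln K_*\le L^{-2r-2\gamma},\qquad\delta^2K_*/M\le L^{-2r-2\gamma-1}.
\]
Since $\nu_L^2\lesssim L^{2\gamma}$, the right-hand side of \eqref{tradeoff} is
$\lesssim L^{-2r}\asymp\rho$.

It remains to see when $n^{-2r}\lesssim R(M,K_*,\delta)$. Recall that $\delta^2\asymp1/n$.
If $K_*\ge2$, the first summand of \eqref{rate0} is $\gtrsim n^{-2r}$ because
$2r+2\gamma\ge1$. If $M\le n^{2r+2\gamma}$, the same is true of the second summand.

\medskip
\noindent{\bf Case 2:} $\alpha,\beta>0$.
Let $L=\lfloor(\ell/(2\alpha))^{1/\beta}\rfloor$, which lies in $[n]$ for small $\delta$.
Then $\delta^2\nu_L^2\lesssim\delta L^{2\gamma}$, so the second term of \eqref{tradeoff} is
at most of order $\delta$ times a power of $\ell$. Hence
$R(\bof,\hat\bof)\lesssim\ell^{-2r/\beta}$, which is the rate \eqref{rate1}. \qed

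\subsection{Proof of the minimax lower bounds for the error}

All the lower bounds follow from the next lemma, which is proved in
Section~\ref{sec:suppl}.

\begin{lemma}\label{lem:cube}
Let $d\le L$ and $N\le M$ be positive integers with $\min(2^d,N)\le K_*$, and let
\begin{equation}\label{rho}
\rho=\min\Big\{\frac{\calA^2}{(2L)^{2r}},\ \frac{c_\psi^2\delta^2\nu_L^2\,dN}{8M}\Big\}.
\end{equation}
For every estimator $\tilde\bof$, there is $\bof\in\calF(M,K_*)$ with
$\PP_{\bof}\{R(\bof,\tilde\bof)\ge\rho/5\}\ge0.1$.
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{th:lower}.}
Apply Lemma~\ref{lem:cube} with the following parameters.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c|c}
 & L & d & N\\ \hline
\alpha=0,\ \mbox{clustering }(K_*\ge2)
 & \lceil(\delta^2\ln K_*)^{-1/(2r+2\gamma)}\rceil & \lfloor\log_2K_*\rfloor & M\\
\alpha=0,\ \mbox{estimation}
 & \lceil(\delta^2K_*/M)^{-1/(2r+2\gamma+1)}\rceil & L & K_*\\
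\alpha>0
 & \lceil(\ln(M\delta^{-2})/(2\alpha))^{1/\beta}\rceil & 1 & 1
\end{array}
\]
In the first line, $d\le L$ for small $\delta$: by \eqref{regime}, $d\lesssim\ell$, while
$L$ exceeds a fixed positive power of $1/\delta$. In each line, \eqref{nu} gives
$\delta^2\nu_L^2dN/M\gtrsim L^{-2r}$, so that $\rho\gtrsim L^{-2r}$. Up to constants, the
three values of $L^{-2r}$ are the two summands of \eqref{rate0} and the rate \eqref{rate1}.
When $\alpha=0$, use the line that corresponds to the larger summand. \qed

\subsection{Proof of the supplementary statement}\label{sec:suppl}

\noindent{\bf Proof of Lemma~\ref{lem:cube}.}
We follow Assouad's method (see \cite{Assouad} and \cite[Chapter~2]{Tsybakov}). Divide
$[M]$ into $N$ blocks of size at most $2M/N$, and let $b(m)$ be the index of the block
containing $m$. Put $\theta=\sqrt{\rho/d}$, draw $\omega$ uniformly from
$\{-1,1\}^{d\times N}$, and set
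\[
f_m=\theta\sum_{i=1}^d\omega_{i,b(m)}\,\phi_{L+i},\qquad m\in[M].
\]
These functions lie in $\calS(r,\calA)$ because $d\theta^2(2L)^{2r}\le\calA^2$, and at most
$\min(2^d,N)$ of them are distinct. Thus $\bof\in\calF(M,K_*)$ for every $\omega$.

Reversing one sign of $\omega$ changes at most $2M/N$ entries of the mean of $\bY$, each by
at most $2\theta/\nu_L$. The covariance of $\bY$ stays the same, and its eigenvalues are at
least $c_\psi^2\delta^2$. By \eqref{rho}, the Mahalanobis distance $\Delta$ between the two
Gaussian laws satisfies
\[
\Delta^2\le\frac{8M\theta^2}{Nc_\psi^2\delta^2\nu_L^2}\le1.
\]
For two such equally likely laws, the likelihood ratio test is optimal and errs with
probability $\Phi(-\Delta/2)\ge\Phi(-1/2)>0.3$, where $\Phi$ is the standard normal
distribution function. So any guess of a given sign is wrong with probability at least
$0.3$, even if all the other signs are revealed.

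For each of the $dM$ pairs $(i,m)$, guess $\omega_{i,b(m)}$ by the sign of
$\langle\tilde f_m,\phi_{L+i}\rangle$, counting zero as positive. Let $H$ be the proportion
of wrong guesses. Then
\[
0.3\le\EE H\le0.2+\PP\{H\ge0.2\}.
\]
Each wrong guess contributes at least $\theta^2$ to $\sum_m\|\tilde f_m-f_m\|^2$, so
$R(\bof,\tilde\bof)\ge\rho H$. Therefore $R(\bof,\tilde\bof)\ge\rho/5$ with probability at
least $0.1$ on average over $\omega$, and hence for at least one $\omega$. \qed

\end{document}
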